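# The minimax bias of parameter estimation under ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ambiguous object is observed as an unordered list of $b\ge2$ variants, one of which is regular. Gallegos and Ritter showed that their maximum likelihood selector is nearly consistent when the irregular variants are diffuse. We determine how far this can be improved. Assume that there are no outliers, that the regular variant is $N_{m,\mathbf I_d}$, and that, given it, the irregular variants have total conditional density at most $\eta$.

No estimator of $m$ is consistent in this model. The minimax asymptotic bias per coordinate is at least $\beta_d\eta$ and is equivalent to $\beta_d\eta$ as $\eta\to0$. Here $\beta_d$ is a nonlocal Gaussian isoperimetric constant, which we compute for $d\ne2$ and enclose within 13% for $d=2$. We also compute the corresponding constant for the selector. It is optimal only for $d=1$ and is too large by a factor of order $2^d/\sqrt d$.

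Finally, we find the finite-sample minimax error at confidence $1-e^{-t}$ up to absolute constants, provided that $t\ge\max(d,2)$ and the error is below a constant times $1/\sqrt{\ln(bd)}$.

*AMS subject classification:* 62H12; 62F35; 62C20

*Keywords:* Variant selection; Minimax bias; Coupling; Nonlocal isoperimetry

## 1. Introduction

### 1.1. Near consistency: the general question

When an object admits several interpretations, a machine may return one feature vector for each of them. These vectors are the *variants* of the object, and the one belonging to the correct interpretation is *regular* [15]. Gallegos and Ritter [9] estimate the regular population by selecting one variant per object. In the spherical normal model with uniform priors and without outliers, they minimize the trace of the scatter matrix of the selection. We call the mean of an optimal selection the *ML selector*.

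They observe that this estimator is inconsistent. Their Theorem 3.5 asserts that its asymptotic error is small if the conditional density of the irregular variants, given the regular one, has a small enough bound $\eta$. The theorem gives no rate and says nothing about other estimators. Is the inconsistency a defect of the selector or of the model? If it belongs to the model, how much of it is unavoidable?

### 1.2. Motivating examples

(a) *Exchanging roles.* Let $X\sim N_{m,\mathbf I_d}$ and $X'\sim N_{m',\mathbf I_d}$ be coupled so that they often coincide. If they differ, present both as the variants of an object. If they coincide, present the common value together with a widely spread dummy. The data can then be explained with either $X$ or $X'$ as the regular variant. Both explanations are admissible if, off the diagonal, each vector has a small conditional density given the other. Our lower bounds come from optimizing such couplings.

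(b) *Three or more variants.* The hypothesis of [9, Theorem 3.5] bounds the *joint* conditional density of the irregular variants. For $b\ge3$, this is not enough. Let
$$Z_1\sim N_{0,\mathbf I_d},\qquad Z_2\sim N_{m',\mathbf I_d/4},\qquad Z_3,\dots,Z_b\sim N_{0,\sigma^2\mathbf I_d}$$
be independent. The joint density of $(Z_2,\dots,Z_b)$ is arbitrarily small for large $\sigma$. Yet $Z_2$ can always be selected, so the estimated variance has upper limit at most $1/4$, whereas the theorem places it near $1$. With covariance $\mathbf I_d$ for $Z_2$, no method can distinguish $0$ from $m'$.

The proof in [9] actually uses a bound on the conditional density of *each* irregular variant. We adopt this reading, in the form (D) below. For $b=2$ the hypotheses coincide, and the laws in our lower bounds satisfy both for every $b$.

### 1.3. Minimax estimation in the presence of variants

We work in the model of Section 1.4, with identity covariance and no outliers. Theorem 2.2 shows that inconsistency belongs to the model. It gives the minimax bias to first order as $\eta\to0$ and the exact value of $\eta$ at which this bias becomes infinite. Theorem 2.3 gives the first-order bias of the ML selector. The selector is first-order optimal on the line, but it loses a factor of about 4.9 in dimension five and 117 in dimension ten.

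Theorem 3.1 is a lower bound for every sample size. It is attained up to an absolute constant when the confidence is high and the error is small.

Minimax bias, and its derivation from two indistinguishable models, go back to Huber [11]; see also Donoho and Liu [6], whose minimum distance idea underlies Proposition 2.1. Finite-sample rates are known for gross errors [5] and for restricted missingness [13]. Tests between density bands were studied by Kassam [12]. Hlibiciuc and Leahu [10] describe all laws compatible with an unordered pair of real observations, without a density constraint. We know of no earlier minimax bound for diffuse variants.

Our couplings combine two known tools. The first is nonlocal max-flow min-cut duality, as in Brasco, Lindgren and Parini [4] and Bessas and Stefani [2]. The second is transport by jumps, as in Erbar [7]. The finite-sample estimator is a tournament in the manner of Birgé [3].

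Two limitations remain. We have not found $\beta_2$ in closed form. Also, the estimators in our upper bounds use $\eta$ and the known covariance, and we do not claim that they are computationally efficient.

### 1.4. General notation and preliminaries

We write $|A|$ for Lebesgue measure, $\omega_d$ for the volume of the unit ball, $e_1$ for the first unit vector, and $\wedge$ for the minimum. The standard normal density on $\mathbb R^d$ is $\varphi$, and $\varphi(r)$ is its value at norm $r$. The univariate standard normal distribution function is $\Phi$. We put $G(r)=P[\chi^2_{d+2}>r^2]$.

Fix $b\ge2$ and $\eta>0$. Let $\mathcal P(m,\eta)$ be the set of laws of $(Z_1,\dots,Z_b)$ such that $Z_1\sim N_{m,\mathbf I_d}$ and
$$\sum_{h=2}^bP[Z_h\in A\mid Z_1]\le\eta|A|\quad\text{a.s., for every Borel set }A\subseteq\mathbb R^d.\tag{D}$$
We observe $n$ independent objects with a common law in $\mathcal P(m,\eta)$, each with its variants in uniformly random order.

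A *pad* is an independent $N_{0,\sigma^2\mathbf I_d}$ vector that fills an unused position. For large $\sigma$, the total density of $b$ pads is as small as we please.

## 2. Diffuse variants and asymptotic bias

The *bias* of a sequence of estimators $T_n$ is the least $B\in[0,\infty]$ such that
$$\limsup_n\|T_n-m\|_\infty\le B\quad\text{a.s.}$$
for every $m$ and every law in $\mathcal P(m,\eta)$. Let $B(\eta)$ be the infimum of the bias over all sequences.

Call $m$ and $m'$ *confounded* if some law in $\mathcal P(m,\eta)$ and some law in $\mathcal P(m',\eta)$ give the same distribution of the observed object. Let $\Delta(\eta)$ be the supremum of the Euclidean distance $\|m-m'\|$ over confounded pairs.

**2.1 Proposition.** *We have $B(\eta)=\Delta(\eta)/2$. If bias is measured in the Euclidean norm instead, its minimax value lies between $B(\eta)$ and $2B(\eta)$.*

For a Borel set $A\subseteq\mathbb R^d$, define
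$$\operatorname{cut}(A)=\int_A\int_{A^c}\varphi(x)\wedge\varphi(y)\,dx\,dy,\qquad M(A)=\int_Ax_1\varphi(x)\,dx,$$
and put
$$\beta_d=\inf_{M(A)>0}\frac{\operatorname{cut}(A)}{2M(A)}.\tag{1}$$
A small shift $\delta e_1$ requires a net mass of about $\delta M(A)$ to enter $A$. Exchanging roles as in Example 1.2(a) can supply at most about $\eta\operatorname{cut}(A)$. To first order, this is the only obstruction.

**2.2 Theorem** (*The minimax bias*). *Let $d\ge1$ and $b\ge2$.*

(a) *We have $B(\eta)\ge\beta_d\eta>0$ for all $\eta>0$, and $B(\eta)/\eta\to\beta_d$ as $\eta\to0$.*

(b) *We have $\beta_1=1$ and $\pi^2/\sqrt8\le\beta_2\le\pi\sqrt{\pi/2}$. For $d\ge3$,*
$$\beta_d=(2\pi)^{d/2}\min_{r>0}\frac{e^{r^2/2}\,P[\chi^2_{d+2}>r^2]}{2r}.$$
*As $d\to\infty$, $\beta_d\sim\frac{\sqrt e}{2}(2\pi)^{d/2}$.*

(c) *If $d\ge3$ and $3\beta_d\eta<1$, then $B(\eta)\le\beta_d\eta/(1-3\beta_d\eta)$.*

(d) *$B(\eta)$ is finite if and only if $\eta<(2\pi)^{-d/2}$.*

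On the line, a half-line is extremal in (1). For $d\ge3$, the infimum is approached by vanishing balls at distance about $1$ from the mean. In high dimension, the limit of identifiability is thus set in a region which the regular variant rarely visits. The ML selector behaves quite differently.

**2.3 Theorem** (*The bias of the ML selector*). *For all $d\ge1$ and $b\ge2$, the bias of the ML selector is $(\kappa_d+o(1))\eta$ as $\eta\to0$, in both the maximum and the Euclidean norm, where*
$$\kappa_d=(2\pi)^{(d-1)/2}\,\frac{2^d\,\Gamma(\frac d2+1)}{\sqrt\pi\,\Gamma(\frac{d+3}2)}.$$
*We have $\kappa_1=\beta_1$ and $\kappa_d>\beta_d$ for $d\ge2$. As $d\to\infty$,*
$$\frac{\kappa_d}{\beta_d}\sim\frac{2^{d+1}}{\pi\sqrt{ed}}.$$

Table 1. The two constants in units of $(2\pi)^{(d-1)/2}$, rounded.

| $d$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\beta_d$ | 1 | 1.39–1.58 | 1.97 | 2.06 | 2.07 |
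| $\kappa_d$ | 1 | 1.70 | 3 | 10 | 240.8 |

## 3. Finite samples

Put $\ell=(2\pi)^{(d-1)/2}\eta$. For $t>0$, let $\rho=\rho(n,t)$ be the unique solution in $(\ell,\infty)$ of
$$\rho^2\,P\big[\chi^2_{d+1}\le2\ln(\rho/\ell)\big]=\frac tn.\tag{2}$$
The probability in (2) is the excess mass [14] of the $(d-1)$-variate standard normal density above the level $\eta/\rho$. In our construction, it is the fraction of objects that still carry information on a shift of order $\rho$.

**3.1 Theorem** (*The minimax error*). *There are absolute constants $c_0,C>0$ such that the following holds for all $n,d\ge1$, $b\ge2$ and $\eta>0$.*

(a) *If $t\ge2$, then for every estimator $T$ there are $m$ and a law in $\mathcal P(m,\eta)$ with*
$$P[\|T-m\|\ge\rho/4]>e^{-t}.$$

(b) *If $t\ge d$ and $\rho\le c_0/\sqrt{\ln(bd)}$, then some estimator $T$ satisfies*
$$P[\|T-m\|>C\rho]\le e^{-t}$$
*for every $m$ and every law in $\mathcal P(m,\eta)$.*

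For $2\le t<d$, we have $\rho(n,d)\le\sqrt{d/t}\,\rho(n,t)$. So if (b) applies with $t=d$, the two bounds differ by a factor $O(\sqrt{d/t})$ at the lower confidence levels.

The median of $\chi^2_{d+1}$ is below $d+1$. Hence the parametric order $\rho\le\sqrt{2t/n}$ persists as long as $n\le2t\,e^{-(d+1)}\ell^{-2}$. As $n\to\infty$, $\rho$ decreases to $\ell$. The approach can be extremely slow, as the next statement shows.

**3.2 Corollary.** *Fix $b\ge2$, $a>0$ and $0<s<1$. Let $\ell=e^{-sd/2}$, $n=\lceil e^{ad}\rceil$ and $d\to\infty$. Then $B(\eta)\to0$ exponentially in $d$. The minimax Euclidean error at confidence $1-e^{-d}$ tends exponentially to $0$ if $a>\frac12(s-1-\ln s)$, and exponentially to $\infty$ if $a<\frac12(s-1-\ln s)$.*

## Appendix A. General formulae

(a) *Truncated densities.* Integration over level sets gives
$$\int\varphi(y)\wedge\varphi(r)\,dy=\int_r^\infty\omega_ds^{d+1}\varphi(s)\,ds=G(r).\tag{3}$$
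This also holds in dimension zero, with $\mathbb R^0$ a point of unit mass.

(b) *Shifted balls.* If $X$ is standard normal and $D$ is a centered ball, then $P[X+v\in D]$ is nonincreasing in $\|v\|$ [1]. By symmetry and $\cosh\ge1$, it is at least $e^{-\|v\|^2/2}P[X\in D]$.

(c) *Testing.* For any event $E$, we have $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. This is the Bretagnolle–Huber inequality [16, Chapter 2].

(d) *Binomial tails.* Let $N\sim\mathrm{Bin}(n,q)$. By Chernoff's bound, $P[N\ge k]$ for $k\ge nq$ and $P[N\le k]$ for $0<k\le nq$ are at most
$$e^{-nq}\Big(\frac{enq}k\Big)^k\le\exp\Big(-\frac{(k-nq)^2}{2\max(k,nq)}\Big).\tag{4}$$

## Appendix B. Proofs

**Proof of Proposition 2.1.** The model is rotation invariant, so a confounded pair may be taken with $m'-m$ parallel to $e_1$. The triangle inequality gives $B\ge\Delta/2$, in both norms.

For an admissible law $P$, let $F_P$ be the distribution function of the observed object. Its univariate marginals are continuous, so $F_P$ extends continuously to $[-\infty,\infty]^{bd}$. Hence there are $P_j\in\mathcal P(m_j,\eta)$, $j\ge1$, such that the pairs $(m_j,F_{P_j})$ are dense among all such pairs, with the uniform norm on the second entry. Let $F_n$ be the empirical distribution function and put
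$$\mathcal M_n=\{m_j:\|F_{P_j}-F_n\|_\infty<n^{-1/3}\}.$$
If $P\in\mathcal P(m,\eta)$ is the true law, then a.s. $\|F_n-F_P\|_\infty<n^{-1/3}$ eventually, by the Vapnik–Chervonenkis inequality. Thus $m$ eventually lies in the closure of $\mathcal M_n$.

Choose any indices $j_n$ that satisfy the inequality defining $\mathcal M_n$. Then $F_{P_{j_n}}\to F_P$, so $(P_{j_n})$ is tight and $(m_{j_n})$ is bounded. Condition (D) passes to weak limits, since it is equivalent to
$$\sum_{h\ge2}E\,u(Z_1)w(Z_h)\le\eta\,Eu(Z_1)\int w$$
for all nonnegative continuous $u,w$ with compact support. Any two accumulation points of such sequences $(m_{j_n})$ are therefore confounded, and $\limsup_n\operatorname{diam}\mathcal M_n\le\Delta$.

The coordinatewise midrange of $\mathcal M_n$ has bias at most $\Delta/2$. Its first element has Euclidean bias at most $\Delta$. Both estimators are set to $0$ when undefined. □

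For Theorem 2.2 we need three lemmas.

**Lemma 1.** *Theorem 2.2(b) holds, and for $d\ge3$ the minimum is attained at some $r\le\sqrt{3/2}$.*

**Proof.** Let $d=1$. The contributions of $|y|>|x|$ cancel in
$$\int\big(\varphi(x)\wedge\varphi(y)\big)\operatorname{sign}(x-y)\,dy=2x\varphi(x).$$
Integrate over $x\in A$. By antisymmetry only $y\in A^c$ contributes, so $2M(A)\le\operatorname{cut}(A)$. Equality holds for $A=(0,\infty)$.

Let $d\ge2$, and let $\alpha(r)$ be the fraction of the sphere of radius $r$ that lies in $A$. The kernel depends only on the two norms, so
$$\operatorname{cut}(A)=\iint\big(\varphi(x)\wedge\varphi(y)\big)\,\alpha(\|x\|)\big(1-\alpha(\|y\|)\big)\,dx\,dy.$$
Symmetrize in $x,y$ and use
$$\alpha(1-\alpha')+\alpha'(1-\alpha)=\alpha(1-\alpha)+\alpha'(1-\alpha')+(\alpha-\alpha')^2.$$
With (3), this yields
$$\operatorname{cut}(A)\ge\int G(\|x\|)\,\alpha(\|x\|)\big(1-\alpha(\|x\|)\big)\,dx.\tag{5}$$

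Let $\theta$ be uniform on the unit sphere and let $S$ be an event of probability $\alpha$. If $d\ge3$, then $\theta_1=\zeta U$, where $\zeta=\|(\theta_1,\theta_2,\theta_3)\|\le1$. By Archimedes' theorem, $U$ is uniform on $[-1,1]$, and it is independent of $\zeta$. Put $\alpha_\zeta=P[S\mid\zeta]$. Then
$$E[U\mathbf 1_S\mid\zeta]\le\int_{1-2\alpha_\zeta}^1\frac u2\,du=\alpha_\zeta(1-\alpha_\zeta).$$
Jensen's inequality gives $E[\theta_1\mathbf 1_S]\le\alpha(1-\alpha)$. Consequently
$$M(A)\le\int\|x\|\varphi(x)\,\alpha(\|x\|)\big(1-\alpha(\|x\|)\big)\,dx.\tag{6}$$
By (5) and (6), $2\beta_d\ge\inf_rG(r)/(r\varphi(r))$. Conversely, $\operatorname{cut}(A)\le\int_AG(\|x\|)\,dx$, and balls shrinking to $re_1$ give the opposite inequality.

For $d=2$,
$$E[\theta_1\mathbf 1_S]\le\frac{\sin\pi\alpha}\pi\le\frac4\pi\,\alpha(1-\alpha),\qquad \frac{G(r)}{r\varphi(r)}=\pi\Big(r+\frac2r\Big)\ge\pi\sqrt8.$$
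The same argument gives $\beta_2\ge\pi^2/\sqrt8$. The half-plane $\{x_1>0\}$ has cut $\frac14\int G(\|x\|)\,dx=\pi$ and $M=(2\pi)^{-1/2}$, which gives the upper bound.

Return to $d\ge3$. The function $G(r)/(r\varphi(r))$ tends to $\infty$ as $r\to0$. Its derivative has the sign of $r^2H(r)-G(r)$, where
$$H(r)=G(r)-\omega_dr^d\varphi(r)=\int_r^\infty d\,\omega_ds^{d-1}\varphi(s)\,ds\ge d\,\omega_dr^{d-2}\varphi(r).$$
Thus $G\le(1+r^2/d)H$, and the derivative is positive for $r^2>3/2$. Finally, $G\to1$ uniformly on $[0,\sqrt{3/2}]$ as $d\to\infty$, and $\min_re^{r^2/2}/r=\sqrt e$ is attained at $r=1$. □

Call $(X,X')$ a *$\lambda$-coupling* if, for every Borel set $A$,
$$P[X'\in A,\ X'\ne X\mid X]\le\lambda|A|,\qquad P[X\in A,\ X\ne X'\mid X']\le\lambda|A|.$$

**Lemma 2.** *For every $\delta>0$, there is a $\delta/(2\beta_d)$-coupling of $N_{0,\mathbf I_d}$ and $N_{\delta e_1,\mathbf I_d}$.*

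**Proof.** Put $\gamma=2\beta_d$, which is positive by Lemma 1.

*A flow.* We claim that there is a measurable $k$ with
$$0\le k(x,y)\le\frac{\varphi(x)\wedge\varphi(y)}\gamma,\qquad\int\big(k(y,x)-k(x,y)\big)\,dy=x_1\varphi(x)\quad\text{a.e.}\tag{7}$$
The upper bound is integrable, so the first condition defines a weakly compact convex subset of $L^1(\mathbb R^{2d})$. Its image under the linear map in the second condition is closed and convex in $L^1(\mathbb R^d)$. If the image missed $x_1\varphi$, separation would give a bounded $w$ with
$$\int w\,x_1\varphi\,dx>\frac1\gamma\iint\big(\varphi(x)\wedge\varphi(y)\big)\big(w(y)-w(x)\big)_+\,dx\,dy.$$
After adding a constant, we may assume $w\ge0$. The two sides then equal
$$\int_0^\infty M(\{w>s\})\,ds\quad\text{and}\quad\frac1\gamma\int_0^\infty\operatorname{cut}(\{w>s\})\,ds.$$
This contradicts (1).

*A jump process.* For $0\le s\le\delta$, put
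$$\varphi_s(x)=\varphi(x-se_1),\qquad q_s(x,y)=\frac{k(x-se_1,y-se_1)}{\varphi_s(x)},\qquad q_s(x)=\int q_s(x,y)\,dy.$$
Then
$$q_s(x,y)\le1/\gamma,\qquad\varphi_s(x)q_s(x,y)\le\varphi_s(y)/\gamma.\tag{8}$$
In particular, $q_s(x)$ is bounded in $s$ for each $x$. Let $(X_s)$ be the minimal Markov jump process with these rates [8], started with density $\varphi$.

We check that $X_s$ has density $\varphi_s$. By (7), for almost all $(s,x)$,
$$\partial_s\varphi_s(x)=\int\varphi_s(y)q_s(y,x)\,dy-\varphi_s(x)q_s(x).$$
With $S_{u,s}(x)=\exp(-\int_u^sq_v(x)\,dv)$, variation of constants gives
$$\varphi_s(x)=\varphi(x)S_{0,s}(x)+\int_0^sS_{u,s}(x)\int\varphi_u(y)q_u(y,x)\,dy\,du.$$
Let $p^j_s$ be the density of $X_s$ on the event of at most $j$ jumps up to time $s$, and put $p^{-1}=0$. It satisfies the same formula with $p^j_s$ on the left and $p_u^{j-1}$ in place of $\varphi_u$. By induction, $p^j_s\le\varphi_s$.

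The expected number of jumps in $[0,\delta]$ is therefore at most $\delta\iint k<\infty$, and there is no explosion. Thus $\lim_jp^j_s$ is a probability density bounded by $\varphi_s$, so it equals $\varphi_s$.

*The two bounds.* Given $X_0$, the expected number of jumps into $A$ is at most $\delta|A|/\gamma$ by (8). This is the first coupling inequality for $(X_0,X_\delta)$.

For the second, let $P_{s,\delta}$ be the transition kernel and decompose at the first jump. By (8),
$$\begin{aligned}P[X_0\in A,\ X_\delta\in A',\ X_0\ne X_\delta]&\le\int_0^\delta\!\!\int_A\!\int p^0_s(x)q_s(x,y)P_{s,\delta}(y,A')\,dy\,dx\,ds\\&\le\frac{|A|}\gamma\int_0^\delta\!\!\int\varphi_s(y)P_{s,\delta}(y,A')\,dy\,ds\\&=\frac{\delta|A|}\gamma\,P[X_\delta\in A'].\qquad\square\end{aligned}$$

**Lemma 3.** *Let $m,m'$ be confounded, and let $f,g$ be the corresponding normal densities. Then, for every Borel set $A$,*
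$$\int_A(g-f)\le\eta\int_A\int_{A^c}f(x)\wedge g(y)\,dx\,dy.\tag{9}$$
*With $\delta=\|m-m'\|$, it follows that*
$$\varphi(r)-\varphi(r+\delta)\le\eta\,G(r),\qquad r\ge0.\tag{10}$$

**Proof.** Draw an observed object from the common distribution. Given it, draw its ordered versions $Z$ and $Z'$ under the two laws. On $\{Z_1\ne Z_1'\}$, the vector $Z_1'$ is an irregular variant of $Z$, and $Z_1$ is one of $Z'$.

By (D), the law of $(Z_1,Z_1')$ off the diagonal is bounded by both $\eta f(x)\,dx\,dy$ and $\eta g(y)\,dx\,dy$. The left side of (9) is at most $P[Z_1\notin A,\ Z_1'\in A]$, which proves (9).

Replace $A^c$ by $\mathbb R^d$ and use (3) and continuity to get $g(y)-f(y)\le\eta G(\|y-m'\|)$ for all $y$. Taking $y=m'+r(m'-m)/\delta$ gives (10). □

**Proof of Theorem 2.2.** (a) Let $\delta<2\beta_d\eta$ and take $(X,X')$ from Lemma 2. If $X\ne X'$, put $Z=(X,X',\text{pads})$ and $Z'=(X',X,\text{pads})$. Otherwise put $Z=Z'=(X,\text{pads})$. Both laws satisfy (D), and their unordered variants agree. Hence $\Delta(\eta)\ge2\beta_d\eta$.

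Conversely, (10) with $r=0$ shows that $\Delta(\eta)\to0$ as $\eta\to0$. Apply (9) with $m=0$, $m'=\delta e_1$ and a fixed $A$ with $M(A)>0$. As $\delta\to0$, the left side is $\delta(M(A)+o(1))$. The double integral tends to $\operatorname{cut}(A)$ by dominated convergence, since $f(x)\wedge g(y)\le\sqrt{f(x)g(y)}$. Thus $\limsup\Delta(\eta)/\eta\le\operatorname{cut}(A)/M(A)$, and Proposition 2.1 completes (a).

(b) This is Lemma 1.

(c) Use (10) at the minimizer $r\le\sqrt{3/2}$. Since $\varphi(r+\delta)\le e^{-r\delta}\varphi(r)$, we obtain $1-e^{-r\delta}\le2r\beta_d\eta$. Now apply $-\ln(1-x)\le x/(1-x)$ and $2r<3$.

(d) If $\eta<\varphi(0)$, then (10) with $r=0$ bounds $\delta$. If $\eta\ge\varphi(0)$, take independent variants with laws $N_{m,\mathbf I_d}$ and $N_{m',\mathbf I_d}$. Draw the other variants uniformly from a set of volume at least $\max(1,2b/\eta)$ on which both normal densities are below $\eta/2$. Either normal variant may be regarded as regular, so all pairs are confounded. □

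**Proof of Theorem 2.3.** By equivariance, let $m=0$. The ML selector minimizes
$$L_n(a)=\frac1n\sum_{i=1}^n\min_h\|Z_{i,h}-a\|^2.$$
Put $L(a)=E\min_h\|Z_h-a\|^2$. The functions $L_n(a)-\|a\|^2$ are concave, so the strong law gives $L_n\to L$ locally uniformly, a.s. The minimizers of $L_n$ stay bounded: eventually $L_n(0)\le d+1$, and half of the objects have all their variants in a fixed ball. Hence every accumulation point of the selector minimizes $L$.

*Upper bound.* By (D), for every $R>0$,
$$L(a)\ge E\big[\|Z_1-a\|^2\wedge R^2\big]-\eta\,\omega_dR^{d+2}.$$
The expectation is nondecreasing in $\|a\|$ by Appendix A(b), and it tends to $d+\|a\|^2$ as $R\to\infty$. Since $L(0)\le d$, the minimizers of $L$ tend to $0$ as $\eta\to0$, uniformly over $\mathcal P(0,\eta)$.

Let $a$ be a minimizer and let $V$ be the first variant nearest to $a$. For every $a'$,
$$E\|V-a'\|^2\ge L(a')\ge L(a)=E\|V-a\|^2.$$
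Therefore $a=EV=E(V-Z_1)$. For a unit vector $\theta$, (D) gives
$$\theta\cdot a\le\eta\int(\theta\cdot z)_+\,P\big[\|Z_1+z-a\|\le\|Z_1-a\|\big]\,dz.$$
The probability equals $\Phi(a\cdot z/\|z\|-\|z\|/2)$. In polar coordinates, we find
$$\|a\|\le\eta J(\|a\|),\qquad J(v)=\omega_{d-1}\int_0^\infty s^d\,\Phi(v-s/2)\,ds.$$
The function $J$ is continuous, and for a standard normal variable $\xi$,
$$J(0)=\frac{2^d\omega_{d-1}E|\xi|^{d+1}}{d+1}=\kappa_d.$$
Thus $\|a\|\le(\kappa_d+o(1))\eta$.

*Lower bound.* Let $\eta<1$ and define $R$ by $\eta\omega_dR^d=1$. Given $Z_1=x$ with $\|x\|\le R$, plant $Z_2$ with subprobability density $\eta-\eta^2$ on
$$D(x)=\{y:\|y\|<\|x\|,\ y_1>x_1\}.$$
In all other cases and positions, use pads of total density at most $\eta^2$.

Let $a$ minimize $L$. Given $Z_1$, some pad is as close to $a$ as $Z_1$ with probability at most $\eta^2\omega_d\|Z_1-a\|^d$. Such a pad changes $V$ by at most $2\|Z_1-a\|$. Hence
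$$a_1=(\eta-\eta^2)\int_{\|x\|\le R}\varphi(x)\int_{D(x)}(y_1-x_1)\,\mathbf 1_{\{\|y-a\|<\|x-a\|\}}\,dy\,dx+O(\eta^2).$$
As $\eta\to0$, we have $R\to\infty$ and $a\to0$. The double integral tends to $J(0)$ by dominated convergence, so $a_1=(\kappa_d+o(1))\eta$.

*Comparison.* The numbers $k_d=\kappa_d/(2\pi)^{(d-1)/2}$ satisfy $k_1=1$, $k_2=16/(3\pi)$ and $k_{d+2}/k_d=4(d+2)/(d+3)\ge3$. In the same units, $\beta_2$ is at most $\pi/2<k_2$. For $d\ge3$, $\beta_d$ is at most $\sqrt{\pi e/2}<3\le k_d$. The asymptotic ratio follows from Stirling's formula and Lemma 1. □

**Proof of Theorem 3.1.** Let $\psi$ be the standard normal density on $\mathbb R^{d-1}$.

(a) Put $\delta=\rho/2$ and $\tau=\eta/\rho$. By (3) in dimension $d-1$ and by (2),
$$\varepsilon:=\int(\psi-\tau)_+=\frac t{n\rho^2}.$$
We construct admissible laws with means $0$ and $\delta e_1$ whose samples have divergence at most $t/4$. If $\varepsilon>1/2$, use only pads as irregular variants. The divergence is then at most $n\delta^2/2<t/4$.

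Let $\varepsilon\le1/2$. With probability $1-\varepsilon$, generate a *masked* object as follows. Let $(\xi,\xi')$ be the $\delta/2$-coupling of $N_{0,1}$ and $N_{\delta,1}$ given by Lemma 2 and $\beta_1=1$. Independently, let $W,W'$ be independent with density $(\psi\wedge\tau)/(1-\varepsilon)$.

- If $\xi=\xi'$, the regular variant is $(\xi,W)$ under both laws.
- If $\xi\ne\xi'$, the object contains $(\xi,W)$ and $(\xi',W')$. The former is regular under the first law and the latter under the second.

With probability $\varepsilon$, the regular variant has first coordinate $N_{0,1}$ or $N_{\delta,1}$, respectively, and independent remaining part with density $(\psi-\tau)_+/\varepsilon$. In every case, unused positions hold pads.

The regular variants have laws $N_{0,\mathbf I_d}$ and $N_{\delta e_1,\mathbf I_d}$. Under either law, the irregular variant that is not a pad has conditional density at most
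$$\frac\delta2\cdot\frac\tau{1-\varepsilon}\le\frac\eta2,$$
so (D) holds. Masked objects have the same observed law in both cases. By convexity and data processing, the samples have divergence at most $n\varepsilon\delta^2/2=t/8$.

Apply Appendix A(c) to $E=\{\|T\|\ge\delta/2\}$. Under one of the two laws, the error is at least $\rho/4$ with probability at least $\frac14e^{-t/4}$. This exceeds $e^{-t}$ for $t\ge2$.

(b) *The estimator.* Let $u$ be the point of $[1,2d]$ nearest to $2\ln(\rho/\ell)$, and put $p=P[\chi^2_{d-1}\le u]$. For a unit vector $\theta$, define the cylinder
$$\mathcal C(\theta)=\{x:0\le\theta\cdot x\le1,\ \|x-(\theta\cdot x)\theta\|^2\le u\}.$$
Its volume is at most $p(2\pi)^{(d-1)/2}e^{u/2}$. We have
$$\eta|\mathcal C(\theta)|\le2\rho p,\qquad np\ge\frac t{2\rho^2},\qquad p\ge(3\sqrt d)^{-d}.\tag{11}$$
The first bound uses $u\le2\ln(\rho/\ell)+1$. The second follows from (2), together with $p\ge1/2$ when $u=2d$. The third follows by inscribing the cube $[-d^{-1/2},d^{-1/2}]^{d-1}$.

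Let $\Lambda$ be a maximal $\rho$-separated subset of $\mathbb R^d$. A ball of radius $s$ contains at most $(1+2s/\rho)^d$ of its points. For distinct $a,v\in\Lambda$, put $A(v|a)=v+\mathcal C(\theta)$, where $\theta=(v-a)/\|v-a\|$ if $\|v-a\|\le6\sqrt d$ and $\theta=e_1$ otherwise. Let $N(v|a)$ count the objects with at least one variant in $A(v|a)$. Say that $a$ *beats* $v$ if $N(a|v)>N(v|a)$.

Let $K\ge84$ be an absolute constant chosen below, and take $c_0$ so small that $K\rho\le1$. Define $T$ as the first point of $\Lambda$ that beats all points at distance at least $K\rho$ from it, and as $0$ if there is none.

Fix $a\in\Lambda$ with $\|a-m\|\le\rho$. If $a$ has this property, then $\|T-m\|\le(K+1)\rho$, because two points cannot beat each other. We show that $a$ fails to have it with probability at most $e^{-t}$.

*One comparison.* Put $w(s)=\Phi(s+1)-\Phi(s)$. This function has $|w'|\le0.4$ and decreases on $[-\frac12,\infty)$. Moreover, $-w'\ge1/7$ on $[0,1]$, by log-concavity of $-w'$ and its values at the endpoints.

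Let $\|v-a\|\ge K\rho$ and $\delta=\|v-a\|\wedge1$. By Appendix A(b), the regular variant lies in $A(a|v)$ with probability at least
$$p\,e^{-\rho^2/2}\big(w(0)-0.4\rho\big)\ge p\big(w(0)-\rho\big)\ge p\big(w(0)-\tfrac\delta{28}\big).$$

If $\|v-a\|\le6\sqrt d$, the regular variant lies in $A(v|a)$ with probability at most $p\,w(\delta-\rho)$. Otherwise $A(v|a)$ is at distance at least $3\sqrt d$ from $m$, and the probability is at most $p\,e^{(u-9d)/2}\le p\,w(1)$. Adding the irregular variants by (D) and (11), an object meets $A(v|a)$ with probability
$$q_v\le p\big(w(0)-\tfrac\delta7+3\rho\big)\le p\big(w(0)-\tfrac{3\delta}{28}\big).$$

Put $k=np(w(0)-\delta/14)$. By (4) and stochastic monotonicity, with $c_1=1/1568$,
$$P[N(a|v)\le k]\le e^{-c_1np\delta^2},\qquad P[N(v|a)\ge k]\le e^{-c_1np\delta^2}.\tag{12}$$

*Points with $\|v-a\|\le1$.* Summing (12) over dyadic shells gives a failure probability of at most
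$$\sum_{j\ge0}2\,(2^{j+2}K+1)^d\exp\big(-c_14^jK^2t/2\big).$$
Since $t\ge d$, this is at most $e^{-t}/2$ for a large absolute $K$.

*Points with $\|v-a\|>1$.* Here $\delta=1$. The sets $A(a|v)$ take at most $1+(13\sqrt d/\rho)^d$ different values, so the first bound in (12) is needed only that many times.

For the infinitely many sets $A(v|a)$, put $\bar q=p(w(0)-3/28)\ge p/5$. The left side of (4), divided by $q$, increases in $q$ as long as $nq\le k-1$. Since $k-n\bar q=np/28\ge1$, we get
$$P[N(v|a)\ge k]\le(q_v/\bar q)\,e^{-c_1np}.$$
Each variant lies in at most $(5\sqrt d/\rho)^d$ of the sets $A(v|a)$. Hence $\sum_vq_v\le b(5\sqrt d/\rho)^d$. By (11), the total failure probability in this range is at most
$$7b\,(15d/\rho)^d\exp\Big(-\frac{c_1t}{2\rho^2}\Big)\le\exp\Big(t\ln\frac{105\,bd}\rho-\frac{c_1t}{2\rho^2}\Big).$$
This is at most $e^{-t}/2$ if $\rho\le c_0/\sqrt{\ln(bd)}$ with a small absolute $c_0$. □

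**Proof of Corollary 3.2.** The claim on $B(\eta)$ follows from Theorem 2.2(b) and (c). For $0<x<1$, Cramér's theorem gives
$$P[\chi^2_{d+1}\le xd]=e^{-d(I(x)+o(1))},\qquad I(x)=\tfrac12(x-1-\ln x).$$
For small $\epsilon>0$, the left side of (2) at the argument $e^{\pm\epsilon d}$ is therefore
$$\exp\big(d(\pm2\epsilon-I(s\pm2\epsilon)+o(1))\big).$$
For $t=d$, the right side is $e^{-d(a+o(1))}$. If $\epsilon$ is small enough and $d$ is large, it follows that $\rho\le e^{-\epsilon d}$ when $a>I(s)$ and $\rho\ge e^{\epsilon d}$ when $a<I(s)$. Apply Theorem 3.1(b) and (a), respectively. □

## References

[1] T.W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955) 170–176.

[2] K. Bessas, G. Stefani, Non-local $BV$ functions and a denoising model with $L^1$ fidelity, arXiv:2210.11958.

[3] L. Birgé, Model selection via testing: an alternative to (penalized) maximum likelihood estimators, Ann. Inst. H. Poincaré Probab. Statist. 42 (2006) 273–325.

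[4] L. Brasco, E. Lindgren, E. Parini, The fractional Cheeger problem, Interfaces Free Bound. 16 (2014) 419–458.

[5] M. Chen, C. Gao, Z. Ren, Robust covariance and scatter matrix estimation under Huber's contamination model, Ann. Statist. 46 (2018) 1932–1960.

[6] D.L. Donoho, R.C. Liu, The "automatic" robustness of minimum distance functionals, Ann. Statist. 16 (1988) 552–586.

[7] M. Erbar, Gradient flows of the entropy for jump processes, Ann. Inst. H. Poincaré Probab. Statist. 50 (2014) 920–945.

[8] E.A. Feinberg, M. Mandava, A.N. Shiryaev, On solutions of Kolmogorov's equations for nonhomogeneous jump Markov processes, J. Math. Anal. Appl. 411 (2014) 261–270.

[9] M.T. Gallegos, G. Ritter, Parameter estimation under ambiguity and contamination with the spurious model, J. Multivariate Anal. 97 (2006) 1221–1250.

[10] A. Hlibiciuc, A. Leahu, Latent bivariate laws from pairwise min–max: identification and reconstruction, arXiv:2612.15757.

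[11] P.J. Huber, Robust estimation of a location parameter, Ann. Math. Statist. 35 (1964) 73–101.

[12] S.A. Kassam, Robust hypothesis testing for bounded classes of probability densities, IEEE Trans. Inform. Theory 27 (1981) 242–247.

[13] T. Ma, K.A. Verchand, T.B. Berrett, T. Wang, R.J. Samworth, Estimation beyond missing (completely) at random, arXiv:2410.10704.

[14] D.W. Müller, G. Sawitzki, Excess mass estimates and tests for multimodality, J. Amer. Statist. Assoc. 86 (1991) 738–746.

[15] G. Ritter, M.T. Gallegos, Bayesian object identification: variants, J. Multivariate Anal. 81 (2002) 301–334.

[16] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.
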